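\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\thesection}{\Roman{section}}

\title{Counting the Fourier Features Needed to Approximate\\
Deep Quantum Models Near a Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum circuit with $L$ Pauli encoding gates per input component has frequencies up to $L$. When its trainable layers are random, its Fourier weight lies at frequencies of order $\sqrt L$. The Tree sampling method of Landman et al.\ exploits this concentration, and their experiments suggest that it survives training. We determine what can be guaranteed once the parameters have moved by a Euclidean distance $r$. We fix the number of qubits and the input dimension $d$, encode the components one after another, and initialize fully trainable layers from a unitary 2-design. Let $r=L^\alpha$ with $-1/4<\alpha\le 1/2$, and require a small constant mean square error on uniform inputs. With high probability, $(Lr)^{2d/3+o(1)}$ Fourier features are necessary and sufficient for the worst circuit within distance $r$. The lower bound covers integer frequencies chosen after training and arbitrary features chosen before it. Tree sampling needs $\exp(L^{(1+4\alpha)/3+o(1)})$ draws in the worst case. For $\alpha<-1/4$, the change in the model tends to zero. The lower bounds come from a construction, and we do not claim that a particular optimizer finds it.
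\end{abstract}

\section*{Introduction}

The output of a variational quantum circuit (VQC) with Hamiltonian encoding is a finite Fourier series in its input \cite{SSM}. Landman, Thabet, Dalyac, Mhiri and Kashefi \cite{Landman} proposed to replace the circuit by a linear model on a random subset of its frequencies, following the method of Random Fourier Features (RFF) \cite{RR}. Their \emph{Tree sampling} strategy draws each frequency in proportion to its redundancy, the number of ways in which the encoding gates can produce it.

Their evidence for this rule is experimental. In random circuits with $L=200$ Pauli gates, they found that the coefficients become negligible above a frequency $\omega_{\rm effective}$ far below $L$. They then trained such a circuit on a target containing the frequency $60$, and both the circuit and Tree sampling missed that frequency. The observation on random circuits has since been explained \cite{Barthe,Mhiri}: the width of the spectrum is of order $\sqrt L$. A trained circuit is not random, however, since its small parameter changes can be coordinated with each other and with the initialization.

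How far must the parameters move to reach a given frequency, and how many features does a classical model need afterwards? We answer both questions up to factors $L^{o(1)}$, in the setting described in the abstract and defined in Section~\ref{sec:def}. For a displacement $r=L^\alpha$ with $-1/4<\alpha\le1/2$, the largest effective frequency in mean square is
\[
\omega_{\rm effective}=(Lr)^{2/3+o(1)} .
\]
The upper bound holds for all parameters in the ball of radius $r$ at once, so it applies to any optimizer and any dataset. For the lower bound, we construct circuits in the ball whose Fourier weight is spread over essentially the whole of this range. In the worst case, no choice of frequencies is substantially better than keeping all those below $\omega_{\rm effective}$.

This gives a threshold for Tree sampling at $r=L^{-1/4+o(1)}$. Below it, training cannot change the model appreciably. Above it, the ball contains circuits for which Tree sampling needs a superpolynomial number of draws, even when $r$ tends to zero. Closeness to the initialization therefore cannot justify Tree sampling beyond the smallest scale at which learning is possible.

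Section~\ref{sec:prelim} defines the models and recalls Tree sampling. Section~\ref{sec:results} reviews earlier work, states the bounds and discusses their limits. All proofs are in the appendices.

\section{Quantum Models Near a Random Initialization}\label{sec:prelim}

\subsection{Definitions}\label{sec:def}

Fix the number of qubits $n\ge1$ and the input dimension $d\ge1$, and let $m=2^n$. We write $\g$ for the traceless skew-Hermitian $m\times m$ matrices, $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}$ for the operator norm. Global phases play no role, so all unitaries are taken in $SU(m)$.

The encoding gate is $S(x)=e^{-ixZ/2}$, where $Z$ is a Pauli string other than the identity. A \emph{chain} is a circuit
\begin{equation}\label{eq:chain}
U(x;\theta)=\prod_{j=1}^{L}S(x)\,W_j\,e^{\theta_j},\qquad x\in\R,\quad\theta_j\in\g .
\end{equation}
In all products, later factors stand on the left. The $W_j$ are independent samples from a unitary 2-design, such as the Haar measure or the Clifford group. They form the \emph{initialization}, and $\theta_j$ is the change made to layer $j$ by training.

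We encode $x=(x_1,\dots,x_d)$ with $d$ independent chains applied in succession:
\begin{equation}\label{eq:model}
f_\theta(x)=\langle0|\,\mathcal U^\dagger O\,\mathcal U\,|0\rangle,\qquad
\mathcal U=U^{(d)}(x_d;\theta^{(d)})\cdots U^{(1)}(x_1;\theta^{(1)}).
\end{equation}
The observable $O$ is traceless with $O^2=1$, and can absorb a final fixed layer. The \emph{displacement} is
\[
\norm\theta=\Big(\sum_{\kappa,j}\norm{\theta^{(\kappa)}_j}_F^2\Big)^{1/2}.
\]
A displacement of order $\sqrt L$ allows every layer to be replaced. Errors are measured in the norm $\norm\cdot_2$ of the uniform probability measure on $(\R/2\pi\mathbb Z)^d$.

\subsection{Tree Sampling Favors Low Frequencies}

Each model is a Fourier series $f_\theta(x)=\sum_{\omega\in\Omega}c_\omega(\theta)e^{i\omega\cdot x}$ on $\Omega=\{-L,\dots,L\}^d$. Tree sampling draws frequencies independently from the normalized redundancy
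\begin{equation}\label{eq:tree}
p(\omega)=\prod_{\kappa=1}^d4^{-L}\binom{2L}{L+\omega_\kappa},
\end{equation}
and fits a linear combination of the corresponding sines and cosines. Under $p$, each coordinate has variance $L/2$. We always allow the classical model its best coefficients, so our lower bounds hold whatever the regression method or the amount of data.

\section{Fourier Features for Displaced Circuits}\label{sec:results}

\subsection{Related Work}

The sample bounds of \cite{Landman} grow only logarithmically with $|\Omega|$. They compare RFF with ridge regression on unconstrained Fourier coefficients, at a given regularization. Here the functions to be approximated are the outputs of the circuit itself. Sweke et al.\ \cite{Sweke} give necessary and sufficient conditions for RFF to succeed, and Sahebi et al.\ \cite{Sahebi} extend the sufficient conditions to other learning methods. These conditions involve the Fourier coefficients of the optimal model. Our results describe how those coefficients can be distributed at a given distance from the initialization.

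The closest results concern $\theta=0$. Barthe and P\'erez-Salinas \cite{Barthe} derive a Gaussian frequency profile of width $\sqrt L$ for Haar random layers. Mhiri et al.\ \cite{Mhiri} relate the variance of each coefficient to its redundancy for 2-design layers. The same diffusive scaling appears in quantum walks with a random coin \cite{AVWW}. Such averages do not control the worst point of a ball whose dimension grows with $L$.

For general parameters, Duffy and Jastrzebski \cite{Duffy} bound the gradient at each frequency by its redundancy, and Sulimov and Lehmann \cite{Sulimov} prove ceilings on individual coefficients. Poppel et al.\ \cite{Poppel} study the gap between what single-qubit circuits can represent and what gradient training reaches. We are not aware of earlier work that determines the number of features as a function of the displacement.

\subsection{Number of Features and Approximation Error}

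Both theorems hold on one event $\mathcal E$, defined in Lemma~\ref{lem:random}. It depends only on the initialization and has probability at least $1-1/L$ for large $L$.

\subsubsection{Upper bound}

\begin{theorem}\label{thm:upper}
Fix $n$ and $d$. There is a constant $C$ such that, for large $L$ and on $\mathcal E$, the model \eqref{eq:model} has the following properties. For all $r>0$, $\epsilon\in[1/L,1]$ and $\norm\theta\le r$,
\begin{equation}\label{eq:cutoff}
\sum_{\norm\omega_\infty>k}|c_\omega(\theta)|^2\le\epsilon^2,
\qquad\text{where}\quad k=C(\log L)^9\Big(\sqrt L+(Lr/\epsilon)^{2/3}\Big),
\end{equation}
and
\begin{equation}\label{eq:frozen}
\norm{f_\theta-f_0}_2\le C(\log L)^2L^{1/4}r .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. By \eqref{eq:cutoff}, the box $\norm\omega_\infty\le k$ serves every circuit in the ball, and it can be chosen without knowing the initialization. By \eqref{eq:frozen}, changing the model by a constant requires a displacement of order at least $L^{-1/4}/(\log L)^2$.

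\subsubsection{Lower bound}

Our main result shows that the size of this box is optimal up to $L^{o(1)}$. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $n$, $d$ and $\gamma>0$, and let $\epsilon_0=2^{-d-(n+1)/2}$. For large $L$ and on $\mathcal E$, the model \eqref{eq:model} has the following properties whenever
\[
L^{-1/4+\gamma}\le r\le\sqrt L\qquad\text{and}\qquad D\le\big(L^{-\gamma}(Lr)^{2/3}\big)^d .
\]
\begin{enumerate}
\item[(i)] There is a $\theta$ with $\norm\theta\le r$ such that $\norm{f_\theta-\tilde f}_2>\epsilon_0$ for every linear combination $\tilde f$ of $D$ exponentials with frequencies in $\mathbb Z^d$.
\item[(ii)] For every $D$-dimensional space $\mathcal F$ of square integrable functions, there is a $\theta$ with $\norm\theta\le r$ such that $\norm{f_\theta-\tilde f}_2>\epsilon_0$ for all $\tilde f\in\mathcal F$.
\end{enumerate}
\end{theorem}

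Part (i) applies even to a method that knows $f_\theta$ and keeps its largest coefficients. Part (ii) applies to any features fixed before training. These may depend on the initialization, and they may have non-integer frequencies, as in the Grid sampling of \cite{Landman}.

\subsubsection{Tree sampling}

Let $D_{\rm best}$ be the least $D$ such that every $f_\theta$ with $\norm\theta\le r$ is within $\epsilon$ of a Fourier series with $D$ terms. Let $D_{\rm tree}$ be the least number of draws from \eqref{eq:tree} such that every such $f_\theta$ is within $\epsilon$ of the span of the sampled features with probability at least $1/2$.

\begin{corollary}\label{cor}
Fix $n$, $d$, $\alpha\in(-1/4,1/2]$ and $\epsilon\in(0,\epsilon_0]$, and let $r=L^\alpha$. On $\mathcal E$, as $L\to\infty$,
\[
D_{\rm best}=|\Omega|^{2(1+\alpha)/3+o(1)},\qquad
D_{\rm tree}=\exp\big(L^{(1+4\alpha)/3+o(1)}\big).
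\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. For example, at $r=1$ the layers change by $O(L^{-1/2})$ in root mean square. The best selection then uses about $|\Omega|^{2/3}$ frequencies, while Tree sampling needs $\exp(L^{1/3+o(1)})$ draws. Uniform sampling from the box of Theorem~\ref{thm:upper} collects the entire box at the cost of one more logarithm, so it is optimal up to $L^{o(1)}$.

\subsection{Where the Exponent Comes From}

This subsection is an informal guide to the proofs. At a given input, the generators of $b$ consecutive encoding gates add up like a random walk, to a matrix of size $\sqrt b$. If the sums of successive blocks are rotated into a common direction, the circuit reaches the frequency $\omega=L/\sqrt b$.

A rotation spread over $b$ layers adds $1/b$ to $\norm\theta^2$, and it acts on an input window of width $1/\sqrt b$. Treating all $\sqrt b$ windows in all $L/b$ blocks gives
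\[
r^2\approx L/b^{3/2}=\omega^3/L^2 .
\]

Two difficulties stand between this count and a construction. Neighboring windows interfere, so we treat well separated windows together and give each such family its own part of the circuit. Errors also accumulate over polynomially many blocks, so we cancel the leading Taylor coefficients of each block's error exactly, using a fixed point argument.

Several of the tools are classical. Cancelling Taylor coefficients is the principle of composite pulses \cite{BHC}, and steering many values of a parameter with one control is the subject of ensemble control \cite{LK}. Lemma~\ref{lem:product} is a discrete estimate in the style of Young and Lyons \cite{Lyons}. The last step uses quadratic phases and the fourth moment of the Fourier coefficients, as in \cite{Gowers}.

\subsection{Limitations}

The lower bounds concern the worst circuit in the ball, and they leave open which circuits gradient descent selects. All results are asymptotic and make no numerical prediction at $L=200$. Since $n$ is fixed, these circuits can be simulated efficiently, so the bounds limit feature-based approximation and imply no computational advantage. The construction needs every direction of $\g$ to be trainable. For $d\ge2$, we do not treat circuits that interleave the gates of different components.

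\section{Conclusion}

For the models \eqref{eq:model}, a displacement $L^\alpha$ with $-1/4<\alpha\le1/2$ leads to a worst-case feature count of $|\Omega|^{2(1+\alpha)/3+o(1)}$. This interpolates between the square root of the spectrum and the full spectrum. A uniform distribution on low frequencies attains it, whereas sampling by redundancy loses a superpolynomial factor. Any proof that Tree sampling works at these displacements must use further properties of the optimizer or the data. Natural next cases are interleaved encodings and a growing number of qubits.

\begin{thebibliography}{99}
\bibitem{SSM} M. Schuld, R. Sweke and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A 103, 032430 (2021).
\bibitem{Landman} J. Landman, S. Thabet, C. Dalyac, H. Mhiri and E. Kashefi, Classically approximating variational quantum machine learning with random Fourier features, arXiv:2210.13200.
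\bibitem{RR} A. Rahimi and B. Recht, Random features for large-scale kernel machines, NIPS (2007).
\bibitem{Barthe} A. Barthe and A. P\'erez-Salinas, Gradients and frequency profiles of quantum re-uploading models, arXiv:2311.10822.
\bibitem{Mhiri} H. Mhiri, L. Monbroussou, M. Herrero-Gonzalez, S. Thabet, E. Kashefi and J. Landman, Constrained and vanishing expressivity of quantum Fourier models, arXiv:2403.09417.
\bibitem{Sweke} R. Sweke et al., Potential and limitations of random Fourier features for dequantizing quantum machine learning, arXiv:2309.11647.
\bibitem{Sahebi} M. Sahebi, A. Barthe, Y. Suzuki, Z. Holmes and M. Grossi, On dequantization of supervised quantum machine learning via random Fourier features, arXiv:2505.15902.
\bibitem{AVWW} A. Ahlbrecht, H. Vogts, A. H. Werner and R. F. Werner, Asymptotic evolution of quantum walks with random coin, arXiv:1009.2019.
\bibitem{Duffy} C. Duffy and M. Jastrzebski, Spectral bias in variational quantum machine learning, arXiv:2506.22555.
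\bibitem{Sulimov} P. Sulimov and C. Lehmann, Hidden selection rules and amplitude ceilings in quantum Fourier models, arXiv:2611.01314.
\bibitem{Poppel} M. Poppel et al., Same spectrum, different fate: trainability of single-qubit re-uploading circuits through the lens of quantum signal processing, arXiv:2610.21778.
\bibitem{BHC} K. R. Brown, A. W. Harrow and I. L. Chuang, Arbitrarily accurate composite pulse sequences, Phys. Rev. A 70, 052318 (2004).
\bibitem{LK} J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, Phys. Rev. A 73, 030302 (2006).
\bibitem{Lyons} T. Lyons, Differential equations driven by rough signals (I): an extension of an inequality of L. C. Young, Math. Res. Lett. 1, 451 (1994).
\bibitem{Gowers} W. T. Gowers, A new proof of Szemer\'edi's theorem for arithmetic progressions of length four, Geom. Funct. Anal. 8, 529 (1998).
\end{thebibliography}

\appendix

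\section{Estimates for a Random Chain}\label{app:random}

Throughout the appendices, $L$ is large and $\ell=\lceil\log_2L\rceil+1$. The constants $C,c>0$ may depend on $n$ and $d$, and may change from line to line.

Consider one chain. Let $U_j(x)$ be the product of its first $j$ layers at $\theta=0$, with $U_0=1$. Write $\Ad(V)Y=VYV^{-1}$, and for real $x$ define
\[
R_j(x)=\Ad U_{j-1}(x),\qquad g_j(x)=R_j(x)^*\theta_j,\qquad
z_j(x)=U_j(x)^{-1}\big(-\tfrac i2Z\big)U_j(x).
\]
These functions are $2\pi$-periodic, and $R_j(x)$ is an orthogonal map of $\g$. Neither $R_j$ nor $z_j$ depends on $\theta$.

For an interval of layers $I=\{s+1,\dots,t\}$ and $u\in\mathbb C$, telescoping gives
\begin{equation}\label{eq:frame}
\prod_{j\in I}S(x+u)W_je^{\theta_j}=U_t(x)\,P_I(x,u)\,U_s(x)^{-1},
\qquad P_I(x,u)=\prod_{j\in I}e^{uz_j(x)}e^{g_j(x)} .
\end{equation}
The product $P_I$ depends only on the $\theta_j$ with $j\in I$, and it lies in $SU(m)$ for real $u$. We write $z_I=\sum_{j\in I}z_j$, and likewise for other sequences.

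\begin{lemma}\label{lem:random}
With probability at least $1-1/L$, the following hold in every chain, for all intervals $I$ and all $x,x'\in\R$.
\begin{enumerate}
\item[(a)] $\norm{z_I(x)}_F\le C\sqrt{|I|\ell}$.
\item[(b)] $\big\lVert\sum_{j\in I}R_j(x)^*R_j(x')\big\rVert\le C\sqrt{|I|\ell}/\delta$, where $\delta>0$ is the distance between $x$ and $x'$ modulo $2\pi$.
\item[(c)] If $I_1,\dots,I_M$ are $M\ge\ell^2$ disjoint, equally spaced intervals of equal length, then $\sum_i\norm{z_{I_i}(x)}_F\ge cM\sqrt{|I_1|}$.
\end{enumerate}
We call this event $\mathcal E$.
\end{lemma}

\begin{proof}
First fix the inputs and the intervals.

(a) We have $z_j=U_{j-1}^{-1}W_j^{-1}(-iZ/2)W_jU_{j-1}$, so the $z_j$ are bounded martingale differences. Azuma's inequality in each coordinate gives (a) with failure probability at most $L^{-12}$.

(b) If $\delta\le|I|^{-1/2}$, the trivial bound $|I|$ suffices. Otherwise put $Y_j=R_j(x)^*R_j(x')$, so that
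\[
Y_{j+1}=R_j(x)^*\Ad\big(W_j^{-1}S(x'-x)W_j\big)R_j(x').
\]
By the 2-design property and Schur's lemma, the middle factor has mean $\lambda$ times the identity of $\g$, where
\[
\lambda=\frac{m^2\cos^2(\delta/2)-1}{m^2-1},\qquad c\delta^2\le1-\lambda\le C\delta^2 .
\]
The middle factor is also within $\delta$ of the identity. Hence $Y_{j+1}-\lambda Y_j$ is a martingale difference of norm at most $C\delta$. Now
\[
(1-\lambda)\sum_{j\in I}Y_j=Y_{s+1}-Y_{t+1}+\sum_{j\in I}(Y_{j+1}-\lambda Y_j).
\]
Azuma's inequality bounds $\norm{\sum_{j\in I}Y_j}$ by $C(\delta^{-2}+\sqrt{|I|\ell}/\delta)$, with failure probability at most $L^{-12}$. Since $\delta^{-1}\le\sqrt{|I|}$, this gives (b).

(c) The norm $\norm{z_I(x)}_F$ depends only on the $W_j$ with $j\in I$, so the $M$ terms are independent. Orthogonality of martingale differences gives $\E\norm{z_I}_F^2=m|I|/4$, and Azuma's inequality gives $\E\norm{z_I}_F^4\le C|I|^2$. By the Paley--Zygmund inequality, $\norm{z_I}_F\ge\sqrt{|I|}/2$ with probability at least $c$. A Chernoff bound gives (c) with failure probability at most $e^{-c\ell^2}$.

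Take a union bound over the chains, the at most $L^2$ intervals, the at most $L^4$ families in (c), and inputs in a grid of mesh $L^{-3}$. All the sums are $CL^2$-Lipschitz in the inputs, and (b) is needed only for $\delta>L^{-1/2}$. The bounds therefore extend to all inputs after adjusting the constants.
\end{proof}

The rest of the argument is deterministic on $\mathcal E$, apart from auxiliary random choices. Let $\T(I)$ be the binary tree obtained by repeatedly halving $I$, as evenly as possible, down to singletons. It has at most $\ell$ levels, and the nodes of each level are disjoint.

\begin{lemma}\label{lem:product}
Let $X_j,Y_j$ be complex matrices, and put $Q(I)=\sum_{J\in\T(I)}(\norm{X_J}^2+\norm{Y_J}^2)$. If $Q(I)\le1/(25\ell)$, then
\[
\Big\lVert\prod_{j\in I}e^{X_j}e^{Y_j}-1-X_I-Y_I\Big\rVert\le5Q(I).
\]
\end{lemma}

\begin{proof}
Let $P_J$ be the product over $J$, and let $E_J=P_J-1-X_J-Y_J$. For a singleton, the exponential series gives $\norm{E_J}\le2\norm{X_J}^2+2\norm{Y_J}^2$. If $J$ has children $J'$ and $J''$, in this order, then
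\[
E_J=E_{J'}+E_{J''}+(P_{J''}-1)(P_{J'}-1).
\]
The last term has norm at most the sum, over the two children, of $2\norm X^2+2\norm Y^2+\norm E^2$. Summing over the tree gives
\[
\norm{E_I}\le4Q(I)+\sum_{J\in\T(I),\,J\ne I}\norm{E_J}^2 .
\]
By induction, $\norm{E_J}\le5Q(J)$ for $J\neq I$. On each level the $Q(J)$ add up to at most $Q(I)$. The last sum is thus at most $25\ell Q(I)^2\le Q(I)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to treat one chain and $f(x)=\langle\chi|U(x;\theta)^\dagger O'U(x;\theta)|\chi\rangle$, uniformly in the unit vector $\chi$ and the observable $O'$ with $\norm{O'}\le1$. Indeed, to obtain \eqref{eq:cutoff} we fix all coordinates but one, use accuracy $\epsilon/\sqrt d$, integrate over the fixed coordinates and add the $d$ bounds. To obtain \eqref{eq:frozen} we change one chain at a time.

\subsection{The displacement has little effect at most inputs}

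Let $1\le B\le L$ be an integer, and cut the chain into $\lceil L/B\rceil$ blocks of length at most $B$. Put
\[
H_J(x)=\sum_{J'\in\T(J)}\norm{g_{J'}(x)}_F^2,\qquad H(x)=\sum_{\text{blocks }I}H_I(x).
\]
Consider the linear map $(\theta_j)_{j\in J}\mapsto g_J(\cdot)$, with values in the square integrable $\g$-valued functions. Its product with its adjoint has kernel $\sum_{j\in J}R_j(x)^*R_j(x')$. By Lemma~\ref{lem:random}(b) and the Schur test, its squared norm is at most
\[
C\int_0^\pi\min\big\{|J|,\sqrt{|J|\ell}/\delta\big\}\,d\delta\le C\ell^{3/2}\sqrt{|J|}.
\]
Each layer lies in at most $\ell$ nodes, so
\begin{equation}\label{eq:H}
\frac1{2\pi}\int_0^{2\pi}H(x)\,dx\le C\ell^{5/2}\sqrt B\,r^2 .
\end{equation}

Take $B=L$ and let $I$ be the whole chain. If $H(x)\le1/(25\ell)$, Lemma~\ref{lem:product} gives $\norm{P_I(x,0)-1}\le2\sqrt{H(x)}$. Otherwise this norm is at most $2\le10\sqrt{\ell H(x)}$. In both cases the output at $x$ changes by at most $20\sqrt{\ell H(x)}$, and \eqref{eq:H} proves \eqref{eq:frozen}.

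\subsection{The model stays bounded on a complex disc}

Return to a general $B$ and fix $x$. Call a node $J$ of a block tree \emph{heavy} if $H_J(x)>1/(50\ell)$, and \emph{light} otherwise. Each level contains at most $50\ell H(x)$ heavy nodes in total. The maximal light nodes and the heavy singletons partition the chain into
\[
N\le2L/B+100\ell^2H(x)
\]
pieces, since each piece is a block or a child of a heavy node.

Let $\rho=c\,\ell^{-3/2}B^{-1/2}$ with $c$ small. For $|u|\le\rho$, Lemma~\ref{lem:random}(a) gives
\[
\sum_{J'\in\T(J)}\norm{uz_{J'}(x)}^2\le1/(50\ell).
\]
On a light node, Lemma~\ref{lem:product} then gives $\norm{P_J(x,u)}\le2$. Since $P_J(x,0)$ is unitary, the Schwarz lemma improves this to $\norm{P_J(x,u)}\le1+3|u|/\rho$. On a singleton the norm is at most $e^{|u|/2}$.

Multiplying these bounds, we get $\norm{U(x+u;\theta)}\le e$ for $|u|\le\rho/(3N)$. The entire extension of $f$ is $f(\zeta)=\langle\chi|U(\bar\zeta;\theta)^\dagger O'U(\zeta;\theta)|\chi\rangle$. Hence
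\begin{equation}\label{eq:disc}
|f(x+u)|\le e^2\ \text{ for }|u|\le1/w,\qquad
\text{whenever }w\ge C\ell^{7/2}\big(L/\sqrt B+\sqrt B\,H(x)\big).
\end{equation}

\subsection{Removing the high frequencies}

Set $w=C\ell^8(L/\sqrt B+Br^2/\epsilon^2)$. By \eqref{eq:H} and Markov's inequality, \eqref{eq:disc} applies outside a set of inputs of measure at most $c\epsilon^2/\ell^2$. Here $c$ can be made as small as we wish by increasing $C$.

Let $q=3\ell$ and $\beta=4w$, and define
\[
\varphi(t)=\frac{\sin(2(q+1)\beta t)}{\pi t}\Big(\frac{\sin\beta t}{\beta t}\Big)^{q+1}.
\]
Its Fourier transform is the indicator of $[-2(q+1)\beta,2(q+1)\beta]$ convolved with a probability density on $[-(q+1)\beta,(q+1)\beta]$. It equals $1$ near zero and vanishes beyond $3(q+1)\beta$. Thus $f*\varphi$ has degree at most $C\ell w$, the integral of $\varphi$ is $1$, and its moments of orders $1,\dots,q-1$ vanish. Splitting the integrals at $|t|=1/\beta$ gives
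\[
\int|\varphi(t)|\,dt\le C\ell,\qquad\int|t|^q|\varphi(t)|\,dt\le2\beta^{-q}.
\]

Suppose that \eqref{eq:disc} applies at $x$. By Cauchy's estimates, the Taylor coefficient of order $j$ of $f$ at $x$ is at most $e^2w^j$ in modulus. So $f(x-t)$ differs from its Taylor polynomial of degree $q-1$ by at most $C(2w|t|)^q$, for every real $t$. For $|t|\le1/(2w)$ this follows by summing the tail of the series, and for larger $|t|$ it follows from $|f|\le1$. Therefore
\[
|f(x)-f*\varphi(x)|\le C2^{-q}\le CL^{-3}.
\]
At the remaining inputs the error is at most $C\ell$. Altogether $\norm{f-f*\varphi}_2\le\epsilon$, so the Fourier weight of $f$ above $C\ell w$ is at most $\epsilon^2$.

It remains to choose $B$. If $r/\epsilon>\sqrt L$, the cutoff in \eqref{eq:cutoff} exceeds $L$ and there is nothing to prove. Otherwise take $B=\min\{L,\lfloor(L\epsilon^2/r^2)^{2/3}\rfloor\}$. Then $L/\sqrt B+Br^2/\epsilon^2\le C(\sqrt L+(Lr/\epsilon)^{2/3})$, which proves \eqref{eq:cutoff}. \qed

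\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants may now also depend on $\gamma$, and $\tO$ hides such constants and fixed powers of $\ell$. Set
\[
\sigma=\gamma/50,\qquad A=\lceil L^\sigma\rceil,\qquad
b=\big\lceil(L/r^2)^{2/3}\big\rceil,\qquad w=A^4\sqrt b/\ell .
\]
The assumptions on $r$ give $1\le b\le L/A^{15}$. Note that $\tO(1/A)=o(1)$.

We use the rescaled variable $v=wu$ and the complex disc $\mathbb D=\{|v|\le\ell^{-2}\}$. On this disc,
\begin{equation}\label{eq:u}
|u|\le1/(A^4\ell\sqrt b).
\end{equation}
The \emph{cost} of an interval $I$ is $\sum_{j\in I}\norm{\theta_j}_F^2$.

In the next three lemmas, $x_1,\dots,x_K$ are real inputs of one chain, at mutual distances at least $A^2/\sqrt b$ modulo $2\pi$. In particular $K\le\sqrt b$. Each lemma builds a gadget that can be placed anywhere in the chain, and all error bounds are uniform in $a\in\{1,\dots,K\}$. When gadgets are placed consecutively, their products $P_I$ multiply.

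\subsection{Independent rotations at separated inputs}

\begin{lemma}[Rotation gadget]\label{lem:rot}
Let $h_1,\dots,h_K\in\g$ have norms $O(1)$. On an interval $I$ of length $A^2b$, there are parameters of cost $O(K/(A^2b))$, linear in $(h_a)$, such that
\[
P_I(x_a,u)=e^{h_a}+\tO(A^{-2})\qquad\text{on }\mathbb D .
\]
\end{lemma}

\begin{proof}
For $j\in I$, put
\[
\theta_j=\frac1{A^2b}\sum_aR_j(x_a)h_a .
\]
Cut $I$ into $A^2$ segments of length $b$. The inverse distances from $x_a$ to the other points add up to at most $C\ell\sqrt b/A^2$. For an interval $J$ inside a segment, Lemma~\ref{lem:random} and \eqref{eq:u} therefore give
\[
g_J(x_a)=\frac{|J|}{A^2b}\,h_a+\tO\big(A^{-4}\sqrt{|J|/b}\big),\qquad
uz_J(x_a)=\tO\big(A^{-4}\sqrt{|J|/b}\big).
\]
Lemma~\ref{lem:product} applies to each segment with $Q=\tO(A^{-4})$, and shows that its product is $e^{h_a/A^2}+\tO(A^{-4})$. Multiplying the $A^2$ segments gives the estimate. The cost equals $(A^2b)^{-1}\sum_a\langle h_a,g_I(x_a)\rangle$, and $g_I(x_a)=O(1)$.
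\end{proof}

Every element of $SU(m)$ is $e^h$ for some $h\in\g$ of norm $O(1)$. A rotation gadget can thus approximate an arbitrary unitary at each $x_a$.

\subsection{Aligning the encoding gates}

\begin{lemma}[Encoding gadget]\label{lem:enc}
Let $Y\in\g$ have norm $O(1)$. On an interval $I$ of length $(A^7+2A^3)b$, there are parameters of cost $O(K/b)$ such that
\[
P_I(x_a,u)=e^{vY}+\tO(1/A)\qquad\text{on }\mathbb D .
\]
\end{lemma}

\begin{proof}
The interval consists of $A$ triples. Triple $i$ is a rotation gadget, an idle interval $I_i$ of length $A^6b$ on which $\theta_j=0$, and a second rotation gadget. The cost bound follows from Lemma~\ref{lem:rot}.

The rotations can be chosen separately for each $a$, so fix $a$ and let $\zeta_i=z_{I_i}(x_a)$. By Lemma~\ref{lem:random}(a) and (c),
\[
s:=\max_i\norm{\zeta_i}_F\le CA^3\sqrt{b\ell},\qquad\sum_i\norm{\zeta_i}_F\ge c\,w\ell .
\]
In particular $|u|s=O(1/A)$ on $\mathbb D$. Lemma~\ref{lem:product} gives $P_{I_i}(x_a,u)=e^{u\zeta_i}+\tO(A^{-2})$. Let $\zeta_i'$ be any unitary conjugate of $\zeta_i$. With mutually inverse rotations on the two sides, triple $i$ has product $e^{u\zeta_i'}+\tO(A^{-2})$.

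Work in an orthonormal basis that diagonalizes $Y$. For diagonal $\Delta,\zeta\in\g$, some permutation $\zeta'$ of the entries of $\zeta$ satisfies
\begin{equation}\label{eq:perm}
\langle\Delta,\zeta'\rangle\ge c_0\norm\Delta_F\norm\zeta_F,
\end{equation}
where $c_0>0$ depends only on $m$. Indeed, the permutations of a nonzero $\zeta$ average to zero and span the diagonal matrices in $\g$. The largest inner product with a nonzero $\Delta$ is therefore positive, and compactness gives \eqref{eq:perm}.

Start from $\Delta_0=wY$. At step $i$, choose a diagonal conjugate $\zeta_i'$ of $\zeta_i$ that satisfies \eqref{eq:perm} with $\Delta=\Delta_{i-1}$, and put $\Delta_i=\Delta_{i-1}-\zeta_i'$. There are two cases.
\begin{itemize}
\item If $\norm{\Delta_{i-1}}_F\ge s/c_0$, expanding the square gives $\norm{\Delta_i}_F\le\norm{\Delta_{i-1}}_F-c_0\norm{\zeta_i}_F/2$.
\item Otherwise, $\norm{\Delta_i}_F\le s+s/c_0$.
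\end{itemize}
The first case cannot occur at every step, because $\sum_i\norm{\zeta_i}_F\ge cw\ell$ while $\norm{\Delta_0}_F=O(w)$. Once the second case has occurred, the norm stays at most $s+s/c_0$. Hence $u\sum_i\zeta_i'=vY+O(1/A)$.

The $\zeta_i'$ commute, and each triple has norm $1+O(1/A)$. The product of the $A$ triples is thus $\exp(u\sum_i\zeta_i')+\tO(1/A)=e^{vY}+\tO(1/A)$.
\end{proof}

\subsection{Cancelling the error}

An error of order $1/A$ is too large for a gadget that may be repeated almost $L$ times. The next lemma reduces it on a smaller window.

\begin{lemma}[Precise gadget]\label{lem:precise}
Let $\Xi_1,\dots,\Xi_K$ be polynomials in $v$ with coefficients in $\g$, such that $\norm{\Xi_a}\le1/A$ on $\mathbb D$. On an interval $I$ of length $O(A^7b)$, there are parameters of cost $O(K/b)$ such that
\[
\norm{P_I(x_a,u)-e^{\Xi_a(v)}}\le L^{-2}\qquad\text{for real }|v|\le1/A .
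\]
The length does not depend on the $\Xi_a$.
\end{lemma}

\begin{proof}
Let $q=\lceil3/\sigma\rceil$. The \emph{jet} of a function of $v$ is the list of its Taylor coefficients at $0$ of orders $0,\dots,q$.

The jets of the functions $e^{vY}Xe^{-vY}=\sum_jv^j\ad_Y^j(X)/j!$, with $X,Y\in\g$, span $\g^{q+1}$. To see this, replace $Y$ by $tY$ for $q+1$ values of $t$ and invert a Vandermonde matrix, which isolates each order $j$. The span of all $\ad_Y^j(X)$ is nonzero and invariant under conjugation, so it is $\g$. Fix pairs $(X_i,Y_i)$, $1\le i\le\nu$, whose jets form a basis. They depend only on $m$ and $q$.

For $\tau\in\R^\nu$, define
\[
F(\tau;v)=\prod_{i=1}^\nu e^{vY_i}e^{\tau_iX_i}e^{-vY_i}.
\]
Suppose that $\Phi$ is holomorphic near $0$, satisfies $\norm{\Phi-1}\le1/(2m)$, and lies in $SU(m)$ for real $v$. Then $\log\Phi$ has its jet in $\g^{q+1}$. Let $\mathcal J(\Phi)\in\R^\nu$ be the coordinates of that jet in our basis. Expanding in $\tau$ gives $\mathcal J(F(\tau;\cdot))=\tau+O(|\tau|^2)$. Fix a constant $\rho_0>0$ such that
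\[
\norm{F(\tau;v)-1}\le\frac1{4m},\qquad|\mathcal J(F(\tau;\cdot))-\tau|\le\frac{\rho_0}2
\qquad\text{for }|\tau|\le\rho_0,\ |v|\le1 .
\]

Assign to each input $x_a$ a vector $\tau^a$ in the closed ball of radius $\rho_0$. Implement the factors $e^{\pm vY_i}$ by fixed encoding gadgets, and the factors $e^{\tau_i^aX_i}$ by rotation gadgets. These $3\nu$ gadgets have the required length and cost, and their parameters depend continuously on $(\tau^1,\dots,\tau^K)$. Uniformly in these vectors,
\[
\Phi_a(v):=e^{-\Xi_a(v)}P_I(x_a,v/w)=F(\tau^a;v)+\tO(1/A)\qquad\text{on }\mathbb D .
\]

The logarithm is Lipschitz near the identity, and Cauchy's estimates on $\mathbb D$ lose a factor of at most $\ell^{2q}$. Hence
\[
|\mathcal J(\Phi_a)-\tau^a|\le\rho_0/2+\tO(1/A)\le\rho_0 .
\]
The continuous map $(\tau^a)_a\mapsto(\tau^a-\mathcal J(\Phi_a))_a$ therefore sends the product of the $K$ balls into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal J(\Phi_a)=0$ for every $a$.

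For these parameters, $\log\Phi_a$ is bounded by $1$ on $\mathbb D$ and vanishes to order $q+1$ at the origin. The Schwarz lemma gives $\norm{\log\Phi_a(v)}\le(\ell^2/A)^{q+1}\le L^{-2}$ for $|v|\le1/A$. For real $v$ the matrices involved are unitary, and the claim follows.
\end{proof}

\subsection{Covering all inputs}

Represent the circle by $[2\pi,4\pi)$, and cut it into $\lceil2\pi A^5\sqrt b\rceil$ equal cells. Each cell center has at most $4A^7$ other centers within circular distance $A^2/\sqrt b$. A greedy coloring with $M\le5A^7$ colors ensures that centers of the same color are at least that far apart. Let $\mathcal X_i$ be the union of the cells of color $i$. Define
\[
N=\Big\lfloor\frac L{A^{15}b}\Big\rfloor\ge1,\qquad
k_*=\lfloor N\sqrt b\rfloor\ge\frac{(Lr)^{2/3}}{A^{16}},\qquad
\psi(x)=\frac{x^2}{6\pi}.
\]

For each color we reserve an interval of the chain, called a \emph{stage}. It consists of a rotation gadget, $N$ precise gadgets and another rotation gadget, all built for the centers $x_a$ of that color. Each stage receives a \emph{label}
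\[
k\in\{1,\dots,k_*\},\qquad\phi\in\{0,2\pi/3,4\pi/3\},\qquad V,V'\text{ Clifford unitaries}.
\]
We claim that, for every label, the parameters of stage $i$ can be chosen so that the product of its layers is
\begin{equation}\label{eq:stage}
V\,S\big(k\psi(x)+\phi\big)\,V'+o(1),\qquad\text{uniformly for }x\in\mathcal X_i .
\end{equation}

Let the stage be $\{s+1,\dots,t\}$. Give each precise gadget the targets
\[
\Xi_a(v)=-\frac{ik}{2N}\big(\psi(x_a+v/w)-\psi(x_a)\big)Z .
\]
They are $O(A^{-4})$ on $\mathbb D$, by \eqref{eq:u} and $k/N\le\sqrt b$. Let the first rotation gadget approximate $V'U_s(x_a)$, and let the last approximate $U_t(x_a)^{-1}VS(k\psi(x_a)+\phi)$. Every point $x_a+u$ of the cell has $|wu|\le1/A$. So \eqref{eq:frame} gives \eqref{eq:stage}, with error $NL^{-2}+\tO(A^{-2})$.

The stages together have length $O(MNA^7b)=O(L/A)$, so they fit in the chain. We set $\theta_j=0$ on the remaining layers. The total cost is
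\[
O\big(MN/\sqrt b\big)=O\big(L/(A^8b^{3/2})\big)\le r^2/d .
\]
Carry out this construction in each of the $d$ chains, fixing one choice of parameters for each stage and label. Then draw the labels of all stages independently and uniformly. This defines a random $\theta$ that takes finitely many values and always satisfies $\norm\theta\le r$.

\subsection{The Fourier weight is spread out}

We have no control over a stage outside its own cells. We deal with this by conditioning on its label, and by testing $f_\theta$ against a function that remains spread out whatever the other stages do.

\emph{The test function.} Fix one color for each chain, and let $\mathcal X$ be the product of the corresponding sets $\mathcal X_i$. There are $M^d$ such sets, and they partition $[2\pi,4\pi)^d$. Let $(k_\kappa,\phi_\kappa,V_\kappa,V'_\kappa)$ be the labels of the $d$ selected stages, and put $t_\kappa=k_\kappa\psi(x_\kappa)+\phi_\kappa$. On $\mathcal X$, \eqref{eq:stage} gives
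\[
\mathcal U=\Big(\prod_{\kappa=1}^d\Gamma_\kappa(x)V_\kappa S(t_\kappa)V'_\kappa\Big)\Gamma_0(x)+o(1),
\]
where the unitaries $\Gamma_\kappa(x)$ depend only on the labels of the other stages.

Up to $o(1)$, the model on $\mathcal X$ is thus a trigonometric polynomial of degree one in each $t_\kappa$, with coefficients depending on $x$. Let $\eta(x)$ be the coefficient of $e^{i(t_1+\dots+t_d)}$. It satisfies $|\eta|\le1$ and does not depend on the $k_\kappa$ or $\phi_\kappa$.

Let $\Pi_\pm$ be the spectral projectors of $Z$. The coefficient of $e^{it}$ in $S(t)YS(t)^\dagger$ is $\Pi_-Y\Pi_+$. This map is the orthogonal projection onto a space of traceless matrices of dimension $m^2/4$. For traceless complex $Y,Y'$ and a uniform Clifford unitary $V$, the 2-design property gives
\[
\E\,\big|\tr(Y'^\dagger VYV^\dagger)\big|^2=\frac{\norm Y_F^2\norm{Y'}_F^2}{m^2-1}.
\]
Apply this to $V_d$, and then to $V'_d,\dots,V'_1$. We have $\norm O_F^2=m$, and the traceless part of a pure state has squared norm $1-1/m$. Hence, for every $x\in\mathcal X$,
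\[
\E|\eta(x)|^2=\mu:=\frac m{m^2-1}\Big(\frac{m^2/4}{m^2-1}\Big)^d\Big(1-\frac1m\Big)
\ge\frac{4^{-d}}{m+1}\ge\frac43\,\epsilon_0^2 .
\]

Extend $\eta$ by zero outside $\mathcal X$, and define
\[
T_{\mathcal X}=\eta\,e^{i(t_1+\dots+t_d)},\qquad T=\sum_{\mathcal X}T_{\mathcal X}.
\]
Then $\E\norm T_2^2=\mu$. Averaging over the phases $\phi_\kappa$ removes all the other coefficients of the model, so $\E\langle T,f_\theta\rangle=\mu+o(1)$.

Let $\Pi$ be any orthogonal projection on square integrable functions, possibly depending on the labels. Since $\norm{f_\theta}_2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
\mu-o(1)\le\E\norm{\Pi T}_2+\sqrt\mu\,\big(\E\norm{f_\theta-\Pi f_\theta}_2^2\big)^{1/2}.
\end{equation}
If $\E\norm{\Pi T}_2=o(1)$, some $\theta$ therefore has $\norm{f_\theta-\Pi f_\theta}_2>\epsilon_0$. We verify this condition in the two cases of the theorem. Since $A^{45}\le L^\gamma$, the assumption on $D$ implies
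\begin{equation}\label{eq:D}
D\le(k_*/A^{29})^d .
\end{equation}

\emph{Part (i).} Let $\Pi$ project onto the $D$ frequencies with the largest $|c_\omega(\theta)|$. Then $\Pi f_\theta$ is a best approximation with $D$ terms. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\norm{\Pi T_{\mathcal X}}_2^4\le D\sum_\omega|\widehat{T_{\mathcal X}}(\omega)|^4
\le CD\int_{[-2\pi,2\pi]^d}|G(y)|^2\,dy,
\]
where $G(y)=\int_{\R^d}T_{\mathcal X}(x+y)\overline{T_{\mathcal X}(x)}\,dx$. Here we used that the periodic autocorrelation is a normalized sum of $2^d$ translates of $G$. Since $\psi$ is quadratic,
\[
|G(y)|=\Big|\int\exp\Big(\frac i{3\pi}\sum_\kappa k_\kappa y_\kappa x_\kappa\Big)\,
\eta(x+y)\overline{\eta(x)}\,dx\Big| .
\]

For a scalar $y$ with $0<|y|\le2\pi$, the functions $e^{ikyx/(3\pi)}$, $k\in\mathbb Z$, are orthogonal on any interval of length $6\pi^2/|y|>2\pi$. For $\xi$ supported in $[2\pi,4\pi]$, the Bessel and Cauchy--Schwarz inequalities give
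\[
\frac1{k_*}\sum_{k=1}^{k_*}\Big|\int e^{ikyx/(3\pi)}\xi(x)\,dx\Big|^2
\le C\min\Big\{1,\frac1{k_*|y|}\Big\}\int|\xi|^2 .
\]
Applying this in each coordinate yields $\E|G(y)|^2\le C\prod_\kappa\min\{1,1/(k_*|y_\kappa|)\}$. Integrating over $y$, we obtain $\E\norm{\Pi T_{\mathcal X}}_2^4\le CD(\ell/k_*)^d$. With \eqref{eq:D} and $M\le5A^7$,
\[
\E\norm{\Pi T}_2\le CM^d\big(\ell/A^{29}\big)^{d/4}\le C(\ell/A)^{d/4}=o(1).
\]

\emph{Part (ii).} Let $\Pi$ project onto $\mathcal F$, complexified if necessary. The map $\psi$ sends $[2\pi,4\pi]$ onto an interval of length $2\pi$, and $\psi'\ge2/3$ there. A change of variables and Parseval's identity give, for any $\xi$,
\[
\sum_{k\in\mathbb Z^d}\big|\big\langle e^{i\sum_\kappa k_\kappa\psi(x_\kappa)},\xi\big\rangle\big|^2\le(3/2)^d\norm\xi_2^2 .
\]
Apply this with $\xi$ equal to $\bar\eta$ times each element of an orthonormal basis of $\mathcal F$. It follows that $\E\norm{\Pi T_{\mathcal X}}_2^2\le CD/k_*^d$. Hence $\E\norm{\Pi T}_2\le CM^dA^{-29d/2}=o(1)$.

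In both cases \eqref{eq:test} completes the proof. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

The event $\mathcal E$ does not depend on $\gamma$, so we may use Theorem~\ref{thm:lower} with $\gamma$ arbitrarily small. Together with Theorem~\ref{thm:upper} and $|\Omega|=(2L+1)^d$, part (i) gives the value of $D_{\rm best}$.

For the lower bound on $D_{\rm tree}$, let $k=L^{-\gamma}(Lr)^{2/3}/3$. The box $\norm\omega_\infty\le k$ has at most $(3k)^d$ points, so the model in Theorem~\ref{thm:lower}(i) cannot be approximated from it. At least one draw must fall outside the box. By Hoeffding's inequality, a draw from \eqref{eq:tree} does so with probability at most $2de^{-k^2/L}$. Hence
\[
D_{\rm tree}\ge\frac{e^{k^2/L}}{4d}=\frac1{4d}\exp\Big(\tfrac19L^{(1+4\alpha)/3-2\gamma}\Big).
\]

For the upper bound, let $k$ be the smaller of $L$ and the cutoff in \eqref{eq:cutoff}. The entropy bound for binomial coefficients gives
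\[
4^{-L}\binom{2L}{L+j}\ge\frac{e^{-2j^2/L}}{2L+1}\qquad\text{for }|j|\le L .
\]
Every frequency with $\norm\omega_\infty\le k$ therefore has probability at least $e^{-2dk^2/L}/|\Omega|$. By a union bound, $\lceil|\Omega|\,e^{2dk^2/L}\ln(2|\Omega|)\rceil$ draws collect all of them with probability at least $1/2$. Since $k^2/L=L^{(1+4\alpha)/3+o(1)}$, the two bounds match. \qed

\end{document}
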